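\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Dis}{\mathcal D}
\newcommand{\nuh}{\overline\nu}
\newcommand{\nul}{\underline\nu}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Filtered Virtual Inertia Is Optimal up to Logarithmic Factors in Linearized Power Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Storage in low-inertia grids is commonly programmed to imitate rotating mass, and much effort has gone into deciding where to put it. We ask how far this is from the best possible use of the same storage. We study the linearized swing model with lossless lines and arbitrary topology, inertia and damping, a min-max $\mathscr H_2$ coherency cost, and a total storage budget that may be spent at any bus. The answer depends on a quality factor $Q$: the highest swing frequency times the budget, divided by the smallest damping coefficient. Optimally placed virtual inertia can lose a factor of order $Q$. If part of the inertia is passed through $O(\log Q)$ first-order lags, every allocation that equalizes the cost over the buses is within $O(\log^2Q)$ of the best wide-area controller with the best placement. If one common gain is also drawn at random, a suitable allocation is within $O(\log Q)$. This last bound is tight: on a chain of identical machines, no communication-free linear time-invariant controller within the budget does better, even with randomization. Finally, a deterministic polynomial-time algorithm places and tunes passive local devices on $n$ buses within a factor $O(\log^2n\log^2Q)$ of the optimum.
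\end{abstract}

\section{Introduction}

Power systems lose rotating mass when converters take the place of synchronous generators. A standard response is to install storage that absorbs energy in proportion to the local frequency deviation. Poolla, Bolognani and D\"orfler \cite{PBD} asked at which buses such virtual inertia should go. They minimized an $\mathscr H_2$ coherency cost under a budget, both for a known disturbance and for the worst disturbance location, and noticed that the robust optimum tends to equalize the cost over locations. The problem is non-convex. They solved it globally under proportionality assumptions involving the damping, and locally in general.

Later work has used convex upper bounds \cite{market}, perturbation theory for weakly inhomogeneous grids \cite{PJ}, and local optimization of more detailed, filtered devices \cite{PGD}. A second line of research questions the control law itself. Other local laws outperform virtual inertia in aggregated or proportionally scaled models \cite{JPM,JCVM}, but allocating them is again a non-convex problem \cite{LZJ}. Pates \cite{Pates} finds globally optimal controllers for subclasses of passive networks, with a penalty on the control input rather than a budget on stored energy. To our knowledge, no result for general heterogeneous grids compares a placement of local devices with the best use of the same storage. Thus it has been open whether inertia is the right behavior to emulate, and how much is lost by not communicating.

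We answer these questions for the model and the min-max cost of \cite{PBD}, with a total budget and no capacity limits at individual buses. No proportionality is assumed. With the quality factor $Q$ defined in \eqref{eq:Q}, our contributions are the following.
\begin{enumerate}
\item Virtual inertia, even when placed optimally, can be worse than a single first-order filter by a factor of order $Q$ (Theorem~\ref{thm:two}).
\item For an explicit passive filter of order $O(\log Q)$, equalizing allocations exist, and \emph{each} of them is within $O(\log^2Q)$ of every wide-area controller with every placement (Theorem~\ref{thm:valley}). The pattern observed in \cite{PBD} thereby becomes a certificate of global near-optimality.
\item If one gain shared by all units is random, and the disturbance location is chosen without seeing it, a suitable allocation is within $O(\log Q)$ (Theorem~\ref{thm:main}). No communication-free linear time-invariant design improves this order on all grids, whether or not it is passive or randomized (Theorem~\ref{thm:chain}). For the kinetic energy cost, with a budget at least as large as the existing inertia, the same tight order holds without randomization (Corollary~\ref{cor:kin}).
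\item A passive local design within $O(\log^2n\log^2Q)$ of the optimum can be computed in deterministic polynomial time (Theorem~\ref{thm:alg}).
\end{enumerate}
When the cost is the frequency deviation at the worst bus, the guarantees also hold against nonlinear controllers that know the disturbance in advance.

Several tools are borrowed. Superposing relaxations to obtain nearly constant loss over a band is classical in seismology \cite{LAK}. The averaging over a gain is the spectral averaging used for random Schr\"odinger operators \cite{CH}. Poisson integrals along chains are familiar from string instability \cite{SPH,MB}, and limits of local feedback on spatially invariant lattices appear in \cite{BJMP}. Our algorithm draws on monotone networks \cite{Minty} and on banks of threshold elements as in \cite{Iwan}.

Section~\ref{sec:problem} sets up the model and the benchmark. Section~\ref{sec:alloc} contains the guarantees, a two-area example and the algorithm. Section~\ref{sec:chain} proves the matching lower bound, and Section~\ref{sec:end} lists what remains open.

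\paragraph*{Notation}
The imaginary unit is $\jmath$. We write $|\cdot|$ for the Euclidean or Frobenius norm and $|\cdot|_{\rm op}$ for the spectral norm. For a matrix function $u$ on the imaginary axis, $u_i$ is its $i$-th row, $\|u\|^2=\frac1\pi\int_0^\infty|u(\jmath\nu)|^2d\nu$, and $\|u\|_\infty=\sup_\nu|u(\jmath\nu)|_{\rm op}$. For a stable, strictly proper, real system, $\|u\|$ is the $\mathscr H_2$ norm. All constants hidden in $O(\cdot)$ are absolute.

\section{Problem Formulation}\label{sec:problem}

\subsection{System model}

We use the network-reduced model of \cite{PBD} on $n\ge2$ buses and make the storage explicit:
\begin{equation}\label{eq:model}
\dot\theta=\omega,\qquad M\dot\omega+D\omega+L\theta+\dot e=w .
\end{equation}
Here $M=\diag(m_i)\succ0$ is the existing inertia, $D=\diag(d_i)\succ0$ is the damping, and $L$ is the Laplacian of a connected weighted graph. The input $w$ is the power disturbance, and $e_i$ is the energy absorbed by the storage at bus $i$. In the Laplace domain,
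\[
Z(s)\omega+e=w/s,\qquad Z(s)=M+D/s+L/s^2 .
\]
A controller is a stable, proper, real rational matrix $X$, acting as $e=X(s)\omega$. It is \emph{stabilizing} if the map $G=(s(Z+X))^{-1}$ from $w$ to $\omega$ is stable and strictly proper. We charge a controller by the amount of inertia that could exchange as much energy. Fix a budget $B>0$.

\begin{definition}{\bf (Admissible controllers)}
A controller has \emph{rating} $\mu\in\mathbb R^n_{\ge0}$ if $X=R^{1/2}\tilde XR^{1/2}$ with $R=\diag(\mu_i)$ and $\|\tilde X\|_\infty\le1$. It is \emph{admissible} if it is stabilizing and has a rating with $\sum_i\mu_i\le B$.
\end{definition}

A general admissible $X$ is a \emph{wide-area} controller. It is \emph{local} if $X=\diag(x_i)$, in which case the rating condition reads $\|x_i\|_\infty\le\mu_i$. \emph{Virtual inertia} is the case $X=R$. All our designs are \emph{filtered inertias}, meaning local controllers of the form
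\[
x_i(s)=a_i+\sum_b c_{ib}\frac{\sigma_{ib}}{s+\sigma_{ib}},\qquad a_i,\,c_{ib},\,\sigma_{ib}\ge0 ,
\]
where a term with corner frequency $\sigma_{ib}=0$ is absent. These devices are passive and have rating $\mu_i=x_i(0)$.

Let $\underline d=\min_id_i$ and $\underline m=\min_im_i$. We define
\begin{equation}\label{eq:Q}
\nuh=\sqrt{\lambda_{\max}(M^{-1}L)},\qquad Q=\max\{2,\ \nuh B/\underline d\},\qquad \nul=\nuh/Q .
\end{equation}
Above $\nuh$ the grid has no swing modes. Below $\nul$ the existing damping dominates any admissible device, since $B\nul\le\underline d$.

\subsection{Coherency performance metric}

Let $N,S\succeq0$ be real matrices, not both zero, with $N\mathbf 1=0$. For a stabilizing $X$, put
\begin{equation}\label{eq:cost}
W(s)=\begin{bmatrix}N^{1/2}/s& S^{1/2}\end{bmatrix},\qquad \omega=GW,\qquad f_i(X)=\|\omega_i\|^2,\qquad J(X)=\max_if_i(X).
\end{equation}
From now on $\omega$ denotes this matrix response. It has no pole at the origin, because
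\begin{equation}\label{eq:origin}
GN^{1/2}/s=\big(I-G(D+sM+sX)\big)L^\dagger N^{1/2}.
\end{equation}
The cost $J$ can be read in two ways.
\begin{enumerate}
\item[(a)] \emph{Worst disturbance location.} After a unit impulse at bus $i$, the coherency cost $\int_0^\infty(\theta^{\sf T}N\theta+\dot\theta^{\sf T}S\dot\theta)\,dt$ equals $f_i(X^{\sf T})$, because $Z$ is symmetric. Transposition preserves admissibility and fixes local controllers. Hence minimizing $J$ over virtual inertias is the robust problem of \cite[Sec.~III-F]{PBD} without capacity limits. Minimizing $J$ over all admissible $X$ is the same problem for wide-area control.
\item[(b)] \emph{Worst bus.} For $N=0$, $f_i(X)$ is the variance of the frequency at bus $i$ under white noise of covariance $S$. Equivalently, it is the integrated squared frequency at bus $i$, summed over impulses along the columns of $S^{1/2}$.
\end{enumerate}

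Let $J_{\rm wa}\le J_{\rm loc}\le J_{\rm vi}$ be the infima of $J$ over admissible wide-area, local and virtual inertia controllers, and let $J_0=J(0)$. Since (a) is a zero-sum game, we also consider mixed strategies. A \emph{randomized local design} fixes a rating $\mu$ within the budget and draws a stabilizing local $X$ of that rating at random. Its cost is $\max_i\E f_i(X)$, and the infimum is denoted by $J_{\rm rand}\le J_{\rm loc}$.

We compare our designs with a benchmark that ignores both controller structure and causality.

\begin{definition}{\bf (Benchmark)}
A \emph{reference of level} $y>0$ is a pair $(\tilde\omega,\tilde e)$ of square-integrable matrix functions of $s=\jmath\nu$, $\nu>0$, with
\begin{equation}\label{eq:ref}
Z\tilde\omega+\tilde e=W/s,\qquad \max_i\|\tilde\omega_i\|\le y,\qquad \sum_i\|\tilde e_i\|\le By .
\end{equation}
We let $J_\star$ be the infimum of $y^2$ over all references.
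\end{definition}

For an admissible $X$ and $e=X\omega$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:gain}
\Big(\sum_i\|e_i\|\Big)^2\le B\sum_{\mu_i>0}\frac{\|e_i\|^2}{\mu_i}\le B\sum_i\mu_if_i(X)\le B^2J(X).
\end{equation}
Hence $J_\star\le J_{\rm wa}$. In reading (b), the first condition in \eqref{eq:ref} is just the Fourier transform of \eqref{eq:model}. So $J_\star$ also bounds every nonlinear, time-varying or anticipating controller whose impulse responses use storage as in \eqref{eq:ref}.

\begin{lemma}{\bf (Filtered inertia)}\label{lem:basic}
Every filtered inertia $X$ is stabilizing. On the imaginary axis,
\[
|G|_{\rm op}\le1/\underline d,\qquad |(Z+X)^{-1}|_{\rm op}\le\Gamma:=\max\{2\nuh/\underline d,\ 2/\underline m\}.
\]
If $\omega'$ is the response of another filtered inertia $X'$, and $(\tilde\omega,\tilde e)$ is a reference, then
\begin{equation}\label{eq:diff}
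(Z+X)(\omega-\omega')=(X'-X)\omega',\qquad (Z+X)(\omega-\tilde\omega)=\tilde e-X\tilde\omega .
\end{equation}
Moreover, $0<J_0\le(1+\Gamma B)^2J_\star$.
\end{lemma}

\begin{proof}
For $\re s\ge0$ and $s\ne0$, the Hermitian part of $s(Z+X)$ is at least $D$. Thus $|G(s)|_{\rm op}\le1/\underline d$ there, and $G$ is stable. It is strictly proper because $M+X(\infty)\succ0$. For $\nu\le2\nuh$, use $(Z+X)^{-1}=\jmath\nu G$. For $\nu\ge2\nuh$, the Hermitian part of $Z+X$ is at least $\frac34M$. The identities \eqref{eq:diff} follow from $(Z+X)\omega=W/s$. The second one with $X=0$ gives $\sqrt{J_0}\le y+\Gamma By$. Finally, $J_0>0$ since $W\ne0$.
\end{proof}

\section{Near-optimal storage allocation}\label{sec:alloc}

Inertia stores the energy of an oscillation but dissipates none of it. A lag dissipates near its corner frequency. We therefore spread part of each rating over lags whose corners cover the band $[\nul,\nuh]$. For an integer $k\ge0$ and a gain $t\in[\frac13,\frac23]$, the \emph{standard unit} is
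\begin{equation}\label{eq:unit}
H_t(s)=t+\frac1{3(k+1)}\sum_{j=1}^k\frac{\sigma_j}{s+\sigma_j},\qquad \sigma_j=\nul\,\alpha^{2j},\qquad \alpha=Q^{1/(2k+1)} .
\end{equation}
As $\|H_t\|_\infty\le1$, the controller $X=H_tR$ has rating $\mu$. Its performance is governed by
\[
\rho_k=(k+1)\,Q^{1/(2k+1)} .
\]
Pure inertia has $\rho_0=Q$, one lag gives $\rho_1=2Q^{1/3}$, and $k=\lceil\frac12\ln Q\rceil$ gives $\rho_k\le\frac32\ln Q+6$.

\subsection{Performance bounds}

At frequency $\nu>0$ we measure dissipation by the real-linear functional
\[
\Dis(z)=\begin{cases}-\im z,&\nu<\nuh,\\ \re z-\im z,&\nu\ge\nuh .\end{cases}
\]
It is nonnegative on each term of a filtered inertia. The standard unit satisfies
\begin{equation}\label{eq:loss}
\nul/\nu+\Dis(H_t(\jmath\nu))\ge\frac1{6\rho_k}\qquad\text{for all }\nu>0 .
\end{equation}
Indeed, for $\nu\le\alpha\nul$ the first term is at least $1/\alpha$. For $\alpha\nul<\nu<\nuh$, some $\sigma_j$ is within a factor $\alpha$ of $\nu$, and then $\nu\sigma_j/(\nu^2+\sigma_j^2)\ge1/(2\alpha)$. For $\nu\ge\nuh$, the second term is at least $t$.

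At a resonance, \eqref{eq:loss} allows an amplification of order $\rho_k^2$. The next lemma shows that few values of $t$ can be resonant.

\begin{lemma}{\bf (Averaging over the gain)}\label{lem:avg}
Let $0<\mu_i\le B$ for all $i$, and let $t$ be uniform on $[\frac13,\frac23]$. For every reference $(\tilde\omega,\tilde e)$,
\[
\E\sum_i\mu_if_i(H_tR)\le81\rho_k\big(\|R^{1/2}\tilde\omega\|+\|R^{-1/2}\tilde e\|\big)^2 .
\]
\end{lemma}

\begin{proof}
Put $a=R^{1/2}\tilde\omega$ and $b=R^{-1/2}\tilde e$, and fix $\nu$. The matrix $A=R^{-1/2}ZR^{-1/2}+(H_t-t)I$ does not depend on $t$. By \eqref{eq:diff},
\begin{equation}\label{eq:res}
R^{1/2}\omega=a+(A+tI)^{-1}b-H_t\,(A+tI)^{-1}a .
\end{equation}
Suppose $\nu<\nuh$, and let $\epsilon=1/(6\rho_k)$. We have $Z(\jmath\nu)=M-L/\nu^2-\jmath D/\nu$ and $d_i/\mu_i\ge\nul$. So \eqref{eq:loss} gives $\im(u^*Au)\le-\epsilon|u|^2$ for all vectors $u$. Hence $|\exp(-\jmath A\tau)u|\le\exp(-\epsilon\tau)|u|$ for $\tau\ge0$. The Fourier transform of this function of $\tau\ge0$ is $-\jmath(A+tI)^{-1}u$. Plancherel's theorem yields
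\[
\int_{\mathbb R}|(A+tI)^{-1}u|^2dt\le\frac\pi\epsilon|u|^2,\qquad\text{so}\qquad \E|(A+tI)^{-1}u|^2\le18\pi\rho_k|u|^2 .
\]
For $\nu\ge\nuh$, the Hermitian part of $A+tI$ is at least $\frac13I$, and the last bound holds as well. Apply it to the columns of $a$ and $b$ in \eqref{eq:res}, use $|H_t|\le1$, and integrate over $\nu$. By Minkowski's inequality,
\[
\big(\E\|R^{1/2}\omega\|^2\big)^{1/2}\le\|a\|+\sqrt{18\pi\rho_k}\,(\|a\|+\|b\|)\le9\sqrt{\rho_k}\,(\|a\|+\|b\|).\qedhere
\]
\end{proof}

The lemma controls an average weighted by the ratings. A suitable placement turns this average into a maximum.

\begin{theorem}{\bf (Logarithmic performance bound)}\label{thm:main}
Consider the model \eqref{eq:model} and the cost \eqref{eq:cost}. For every $k\ge0$ there is an allocation with $\sum_i\mu_i=B$ such that, for $t$ uniform on $[\frac13,\frac23]$,
\[
\max_i\E f_i(H_tR)\le1000\,\rho_k\,J_\star .
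\]
In particular, $J_{\rm rand}=O(\log Q)\,J_\star$.
\end{theorem}

\begin{proof}
Fix $y>0$ with $y^2=1.01J_\star$ and take a reference of strictly smaller level. There are then $\tilde\mu_i>0$ with $\sum_i\tilde\mu_i=B$ and $\|\tilde e_i\|\le\tilde\mu_iy$. For $\zeta$ in the probability simplex, set
\[
\mu=\tfrac12\tilde\mu+\tfrac12B\zeta,\qquad F_i(\zeta)=\E f_i(H_tR).
\]
The map $F$ is continuous by Lemma~\ref{lem:basic}. Let $\Pi$ be the Euclidean projection onto the simplex. By Brouwer's theorem, $\zeta=\Pi(\zeta+F(\zeta))$ for some $\zeta$. This $\zeta$ maximizes $\zeta'\mapsto F(\zeta)^{\sf T}\zeta'$ over the simplex, so it is supported on the buses where $F_i(\zeta)$ is largest.

For the corresponding $\mu$ we have $\|R^{1/2}\tilde\omega\|^2\le By^2$ and $\|R^{-1/2}\tilde e\|^2\le2By^2$. Lemma~\ref{lem:avg} gives
\[
\tfrac12B\max_iF_i\le\sum_i\mu_iF_i\le81(1+\sqrt2)^2\rho_kBy^2\le486\,\rho_kBy^2 .\qedhere
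\]
\end{proof}

\subsection{Noteworthy cases}

We next give two results that need no randomization. The first concerns the allocations suggested by the observations in \cite{PBD}. Fix $k$ and $t$. We call $\mu$ \emph{equalizing} if $\sum_i\mu_i=B$ and $f_i(H_tR)=J(H_tR)$ whenever $\mu_i>0$. In other words, storage is installed only at buses that remain worst. The analysis rests on the following estimate, which we use again in Section~\ref{sec:comp}.

\begin{lemma}{\bf (Comparison with a reference)}\label{lem:comp}
Let $X$ be a filtered inertia of rating $\mu$, not necessarily within the budget. Let $(\tilde\omega,\tilde e)$ be a reference of level $y$. Put $\delta=\omega-\tilde\omega$ and $\kappa_i(\nu)=B\nul/\nu+\Dis(x_i(\jmath\nu))$. Then
\begin{equation}\label{eq:comp}
\sum_i\|\sqrt{\kappa_i}\,\delta_i\|^2\le\sqrt2\sum_i\|\delta_i\|\,\big(\|\tilde e_i\|+\mu_iy\big).
\end{equation}
\end{lemma}

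\begin{proof}
Since $M-L/\nu^2\succeq0$ for $\nu\ge\nuh$, we have $\Dis(u^*Zu)\ge u^*Du/\nu\ge(B\nul/\nu)|u|^2$ for all $\nu$ and $u$. Multiply the second identity in \eqref{eq:diff} by $\delta^*$, take the trace, and apply $\Dis$. As $|\Dis(z)|\le\sqrt2|z|$, this gives
\[
\sum_i\kappa_i|\delta_i|^2\le\sqrt2\sum_i|\delta_i|\,(|\tilde e_i|+\mu_i|\tilde\omega_i|).
\]
Integrate over $\nu$ and use the Cauchy--Schwarz inequality.
\end{proof}

\begin{theorem}{\bf (Every equalizing allocation is near-optimal)}\label{thm:valley}
For each $k\ge0$ and $t\in[\frac13,\frac23]$, an equalizing allocation exists. Every such allocation satisfies
\[
J(H_tR)\le400\,\rho_k^2\,J_\star .
\]
In particular, $J_{\rm loc}=O(\log^2Q)\,J_\star$.
\end{theorem}

\begin{proof}
Existence follows from the fixed point argument above with $\mu=B\zeta$ and $F_i=f_i$. Let $\mu$ be equalizing, take a reference of level $y$, and write $J(H_tR)=z^2$. We may assume $z>y$. Then $\|\delta_i\|\le z+y$ at all buses, and $\|\delta_i\|\ge z-y$ wherever $\mu_i>0$. By \eqref{eq:loss}, $\kappa_i\ge\mu_i/(6\rho_k)$. So \eqref{eq:comp} gives
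\[
\frac{B(z-y)^2}{6\rho_k}\le2\sqrt2\,By\,(z+y).
\]
Since $(z-y)^2\ge(z-3y)(z+y)$, we obtain $z\le(3+12\sqrt2\rho_k)y\le20\rho_ky$.
\end{proof}

The second case is the kinetic energy cost $J_{\rm kin}=\sum_i(m_i+\mu_i)f_i$ in reading (b). When disturbances are proportional to damping, virtual inertia cannot change this cost at all \cite[Cor.~5]{PBD}.

\begin{corollary}{\bf (Kinetic energy)}\label{cor:kin}
Let $N=0$ and $B\ge\sum_im_i$. Suppose a wide-area controller with a rating $\tilde\mu$ within the budget has kinetic energy cost $\tilde J_{\rm kin}$. Put $\mu_i=(m_i+\tilde\mu_i)/2$. Then, for some fixed $t$, the admissible controller $H_tR$ has $J_{\rm kin}\le1100\,\rho_k\tilde J_{\rm kin}$.
\end{corollary}

\begin{proof}
Use the wide-area response as the reference. Then $\|R^{1/2}\tilde\omega\|^2=\frac12\tilde J_{\rm kin}$. Also $\|R^{-1/2}\tilde e\|^2\le2\tilde J_{\rm kin}$, by the middle inequality in \eqref{eq:gain}. Since $m_i+\mu_i\le3\mu_i$, Lemma~\ref{lem:avg} gives $\E J_{\rm kin}\le3\cdot81\cdot\frac92\,\rho_k\tilde J_{\rm kin}$. Some $t$ does at least as well as the mean.
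\end{proof}

\subsection{Virtual inertia in a two-area network}

The lags cannot be omitted. Here and in Section~\ref{sec:chain} we use the stable transfer function
\begin{equation}\label{eq:g}
g(s)=\Big(s+\frac1s+\frac s{s+1}\Big)^{-1}=\frac{s(s+1)}{s^3+2s^2+s+1},\qquad \|g\|^2=1,\qquad \|g/s\|^2=\tfrac32 .
\end{equation}
Since $\re(1/g)\ge0$ on the imaginary axis, $|(d+1/g)^{-1}|\le|g|$ there for every $d\ge0$.

\begin{theorem}{\bf (Virtual inertia loses a factor $Q$)}\label{thm:two}
Consider two buses joined by a line of unit susceptance. Let $M=\diag(1,1/d)$, $D=dI$, $S=I$, $N=0$ and $B=1$, where $0<d\le\frac12$, so that $Q=\sqrt{1+d}/d$. Then $J_{\rm vi}\ge c\,Q\,J_{\rm loc}$ for an absolute constant $c>0$. The same bound holds for randomized virtual inertia.
\end{theorem}

\begin{proof}
For a filtered inertia, $G$ is symmetric and $\re G_{ii}=\sum_j(d+\re(sx_j))|G_{ji}|^2$ on the imaginary axis. Also $\frac1\pi\int_0^\infty\re G_{ii}\,d\nu=\frac12\lim_{s\to\infty}sG_{ii}(s)$. Hence
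\[
d\,f_i\le\frac1{2(m_i+x_i(\infty))},
\]
with equality for virtual inertia, as in \cite[Thm.~3]{PBD}. So every admissible virtual inertia has $f_1\ge1/(4d)$.

Now take $x_1=1/(s+1)$ and $x_2=0$. Then $\|G_{21}\|^2\le f_2\le\frac12$. The equation of bus~1 reads $(d+1/g)G_{11}=1+G_{21}/s$. Therefore $\|G_{11}\|\le1+\|g/s\|_\infty$. So $f_1=\|G_{11}\|^2+\|G_{21}\|^2$ and $f_2$ are bounded independently of $d$.
\end{proof}

Thus Theorem~\ref{thm:main} has the right order for $k=0$.

\subsection{A polynomial-time method}\label{sec:comp}

Brouwer's theorem gives no efficient algorithm. We obtain one by changing the decision variables. Every bus is offered the same bank of lags, called branches. We choose only their corner frequencies, and we pay only for the \emph{active} branches, those with a positive corner.

A branch $b$ at bus $i$ has size $c_b>0$ and corner $\sigma_b\ge0$, and it contributes $c_b\sigma_b/(s+\sigma_b)$ to $x_i$. Its \emph{residual} is
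\[
r_b=\|v_b\|^2,\qquad v_b=\frac s{s+\sigma_b}\,\omega_i .
\]
Thus $r_b\le f_i$, with equality if the branch is inactive.

\begin{lemma}{\bf (Monotonicity of the residuals)}\label{lem:mono}
Any two vectors of corners $\sigma,\sigma'$ satisfy
\[
\sum_bc_b(\sigma_b-\sigma_b')\big(r_b(\sigma)-r_b(\sigma')\big)\le0 .
\]
\end{lemma}

\begin{proof}
Branch $b$ draws the power $u_b=c_b\sigma_bv_b$, and at its bus $\omega_i=v_b+u_b/(c_bs)$. The Hermitian part of $sZ$ is $D\succ0$. Subtracting the two closed-loop equations therefore gives $\sum_b\re\langle\omega_i-\omega_i',u_b-u_b'\rangle\le0$. The terms containing $1/s$ are purely imaginary, so
\[
0\ge\sum_b\re\langle v_b-v_b',u_b-u_b'\rangle=\sum_b\frac{c_b}2\Big[(\sigma_b+\sigma_b')\|v_b-v_b'\|^2+(\sigma_b-\sigma_b')\big(\|v_b\|^2-\|v_b'\|^2\big)\Big].\qedhere
\]
\end{proof}

Let $p=\lceil\log_2(4n)\rceil$, and choose an integer $q=O(\log Q)$ with $q\ge2\log_2Q+6$. For a trial value $\vartheta>0$, put $\eta=\vartheta/(4q)$ and
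\[
(C_l,\Theta_l)=\begin{cases}(2^{l-p}B,\ l\vartheta),&0\le l\le p,\\ (B,\ 2^{l-p}p\vartheta),&l>p .\end{cases}
\]
The bank consists of groups $l=1,\dots,\bar l$. Group $l$ has $q$ branches of size $C_l/q$. Its $j$-th branch has the \emph{threshold} $\vartheta_b=\Theta_{l-1}+j(\Theta_l-\Theta_{l-1})/q$. We take $\bar l\ge p$ so large that $\Theta_{\bar l}\ge n(1+\Gamma\bar lB)^2J_0$. Then $f_i\le\Theta_{\bar l}$ for all corners, by \eqref{eq:diff} with $X'=0$. We seek corners such that, for every branch,
\begin{equation}\label{eq:tuned}
r_b\le\vartheta_b+\eta,\qquad\text{and}\qquad r_b\ge\vartheta_b-\eta\ \text{ if }\sigma_b>0 .
\end{equation}

\medskip\noindent\textbf{Algorithm 1.} Start with the design $X=0$. For $\vartheta=J_0/2,\,J_0/4,\dots$ do the following.
\begin{enumerate}
\item Find corners satisfying \eqref{eq:tuned}. Let $\mu_i$ be the total size of the active branches at bus $i$.
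\item If $\sum_i\mu_i\le B$ and $J\le2p\vartheta$, accept this design and continue. Otherwise stop and return the previous design.
\end{enumerate}

\begin{theorem}{\bf (Computation of a near-optimal design)}\label{thm:alg}
For rational data $M,D,L,N,S,B$, Algorithm 1 can be carried out in deterministic time polynomial in the input length. It returns an admissible filtered inertia $X$ with
\[
J(X)=O(\log^2n\,\log^2Q)\,J_\star .
\]
\end{theorem}

\begin{proof}
In Steps 1 and 2 we show that every solution of \eqref{eq:tuned} is accepted when $\vartheta>1536^2pq^2J_\star$. In that case there is a reference of level
\begin{equation}\label{eq:level}
y=\frac{\sqrt{\vartheta/p}}{1536\,q}\le\frac{\sqrt\vartheta}4 .
\end{equation}
Let $l_i$ be the largest $l$ with $f_i>\Theta_l+\eta$, or $l_i=0$ if there is none. Thresholds are at least $4\eta$ apart. So, by \eqref{eq:tuned}, all branches of the groups $l\le l_i$ at bus $i$ are active, and no branch of a group $l\ge l_i+2$ is active.

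\emph{Step 1: dissipation in a fully active group.} Let $l=l_i\ge1$ and $\Xi=\Theta_l-\Theta_{l-1}\ge\vartheta$. We claim that
\begin{equation}\label{eq:group}
\|\sqrt{\kappa_i}\,\delta_i\|^2\ge\frac{C_l\,\Xi}{32q}.
\end{equation}
Number the branches of group $l$ at bus $i$ by $j=1,\dots,q$. By \eqref{eq:tuned}, $r_{j+1}-r_j\ge\Xi/(2q)$. Hence $\sigma_1>\dots>\sigma_q>0$, and
\[
r_{j+1}-r_j=\|\sqrt{\beta_j}\,\omega_i\|^2,\qquad \beta_j(\nu)=\frac{\sigma_j^2}{\nu^2+\sigma_j^2}-\frac{\sigma_{j+1}^2}{\nu^2+\sigma_{j+1}^2}.
\]
Call $j<q$ \emph{good} if $\sigma_j\le\nul$, or $\sigma_j\le2\sigma_{j+1}$, or $\sigma_{j+1}\ge\nuh$. For the other $j$, the disjoint intervals $(\sigma_{j+1},\sigma_j)$ meet $(\nul,\nuh)$ and have endpoint ratio above $2$. There are at most $\log_2Q+2$ of them, so at least $q/2$ indices are good.

Put $\ell_j=\nu\sigma_j/(\nu^2+\sigma_j^2)$ and $\Dis_j=\Dis(\sigma_j/(\jmath\nu+\sigma_j))\ge\ell_j$. Each good $j$ satisfies $\beta_j\le\nul/\nu+\Dis_j+\Dis_{j+1}$, for the following reasons.
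\begin{itemize}
\item If $\sigma_j\le\nul$, then $\beta_j\le\sigma_j/(2\nu)$.
\item If $\sigma_j\le2\sigma_{j+1}$, then $\beta_j=\ell_j\ell_{j+1}(\sigma_j/\sigma_{j+1}-\sigma_{j+1}/\sigma_j)\le\ell_j$.
\item If $\sigma_{j+1}\ge\nuh$, then $\beta_j\le\sigma_j^2/(\nu^2+\sigma_j^2)\le\Dis_j$ for $\nu\ge\nuh$, and $\beta_j\le\nu^2/(\nu^2+\sigma_{j+1}^2)\le\ell_{j+1}$ for $\nu<\nuh$.
\end{itemize}
Let $\beta$ be the sum of $\beta_j$ over the good $j$. Since $C_l\le B$, we get $\kappa_i\ge C_l\beta/(2q)$. Also $0\le\beta\le1$ and $\|\sqrt\beta\,\omega_i\|^2\ge\Xi/4$. Therefore $\|\sqrt\beta\,\delta_i\|\ge\frac12\sqrt\Xi-y\ge\frac14\sqrt\Xi$, which proves \eqref{eq:group}.

\emph{Step 2: the budget is respected.} Put $z_i=\Theta_{\max\{l_i,p\}}^{1/2}$ and $z=\max_iz_i$. Then $f_i\le\Theta_{l_i+1}+\eta\le3z_i^2$, so $\|\delta_i\|\le2z_i$. We distinguish three kinds of buses.
\begin{itemize}
\item If $l_i=0$, then $\mu_i\le C_1\le B/(2n)$.
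\item If $1\le l_i\le p$, then $\mu_i\le4C_{l_i}$ and $\Xi=z_i\sqrt{\vartheta/p}$.
\item If $l_i=p+u$ with $u\ge1$, then $\mu_i\le(3+u)B$ and $\Xi=\frac12p\,2^{u/2}z_i\sqrt{\vartheta/p}$.
\end{itemize}
As $p\ge3$, the last two cases both give $C_{l_i}\Xi\ge\frac14\mu_iz_i\sqrt{\vartheta/p}$. By \eqref{eq:level} and \eqref{eq:group}, $\|\sqrt{\kappa_i}\delta_i\|^2\ge12y\mu_iz_i$ whenever $l_i\ge1$. With $\Sigma=\sum_{l_i\ge1}\mu_iz_i$, Lemma~\ref{lem:comp} yields
\[
12y\Sigma\le3y\big(Bz+\tfrac12Bz+\Sigma\big),\qquad\text{that is,}\qquad\Sigma\le\tfrac12Bz .
\]
If some $l_i\ge p$, a bus with the largest $l_i$ has $\mu_i\ge B$ and $z_i=z$, a contradiction. So all $l_i<p$ and all $z_i=z$. It follows that $\sum_i\mu_i\le B$ and $J\le\Theta_p+\eta\le2p\vartheta$, and the design is accepted.

\emph{Step 3: the output.} At the first rejection, $\vartheta\le1536^2pq^2J_\star$. The returned design costs at most $4p\vartheta=O(p^2q^2)J_\star$. An accepted $\vartheta$ satisfies $2p\vartheta\ge J_\star\ge J_0/(1+\Gamma B)^2$. So there are polynomially many rounds, and $\bar l$ can be taken polynomial.

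\emph{Step 4: solving \eqref{eq:tuned}.} We use \cite[Thm.~1.5]{AFSZ} in the following special case. Let $F$ be a monotone Lipschitz map on a cube that can be evaluated in polynomial time. Then one can find $\sigma$ with $F(\sigma)^{\sf T}(\sigma'-\sigma)\ge-\varepsilon$ for all $\sigma'$ in the cube. The time is polynomial in the dimension and in the logarithms of $1/\varepsilon$, the side length, $\sup|F|$ and the Lipschitz constant.

We take $F_b=c_b(\vartheta_b-r_b)$, which is monotone by Lemma~\ref{lem:mono}. The residuals depend on $W$ only through $WW^*=S+N/\nu^2$. At rational corners they are therefore obtained exactly from Lyapunov equations with rational data.

Call a positive number \emph{moderate} if the absolute value of its logarithm is polynomially bounded. By Lemma~\ref{lem:basic} and \eqref{eq:origin}, there is a moderate $K$ with $|\omega(\jmath\nu)|^2\le K/(1+\nu^2)$ for all corners. This has two consequences. First, $r_b\le K/(2\sigma_b)$. So for a moderate $\bar\sigma$ we have $r_b<\vartheta_b$ whenever $\sigma_b\ge\bar\sigma/2$. Second, the residuals have a moderate Lipschitz constant. To see this, note that $|\partial(sx_i)/\partial\sigma_b|\le c_b$, so \eqref{eq:diff} gives $|\omega-\omega'|\le(B/\underline d)\,|\omega'|\sum_b|\sigma_b-\sigma_b'|$. Moreover, the $\sigma_b$-derivative of the weight $\nu^2/(\nu^2+\sigma_b^2)$ has $L^1(0,\infty)$ norm $\pi/2$.

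Apply the cited result on the cube with sides $[0,\bar\sigma]$, for a sufficiently small moderate $\varepsilon$. Moving the single coordinate $\sigma_b$ to $\bar\sigma$ shows that $r_b\le\vartheta_b+\eta/2$. Moving it to $0$ shows that $\sigma_b\le2\varepsilon/(c_b\eta)$ whenever $r_b<\vartheta_b-\eta/2$. Set all corners of the latter kind to zero. Each residual changes by at most $\eta/2$, and \eqref{eq:tuned} holds.
\end{proof}

\section{Case study: A Chain of Identical Machines}\label{sec:chain}

We now show that the logarithm in Theorem~\ref{thm:main} is necessary. Let $L$ be the Laplacian of a path on $n$ buses with unit susceptances, and let
\begin{equation}\label{eq:chain}
M=I,\qquad D=dI,\qquad d=n^{-1/2},\qquad S=I,\qquad N=0,\qquad B=n .
\end{equation}
Then $n^{3/2}\le Q\le2n^{3/2}$. The swing modes occupy a number of octaves of order $\log Q$. A wide-area controller can reuse the same storage in each octave, because it can tell the modes apart. Causality forces local devices to divide their ratings among the octaves.

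\begin{theorem}{\bf (The price of not communicating)}\label{thm:chain}
For the grid \eqref{eq:chain}, $J_{\rm wa}\le2+\ln n$. There is an absolute constant $c>0$ such that, for all large $n$, every admissible local controller satisfies
\[
\frac1n\sum_if_i\ge c\ln^2n .
\]
Consequently $J_{\rm loc}\ge J_{\rm rand}\ge c\ln^2n$.
\end{theorem}

The local devices may differ from bus to bus, have any order, and be non-passive.

\begin{proof}
\emph{Step 1: a wide-area controller.} The eigenvalues of $L$ are $\lambda_k^2$, where $\lambda_k=2\sin(\pi k/(2n))\ge2k/n$ for $0\le k<n$. The entries of the orthonormal eigenvectors have squares at most $2/n$, and equal to $1/n$ for $k=0$. The controller $X=L^{1/2}(sI+L^{1/2})^{-1}$ has rating $\mu_i=1$. In the eigenbasis, $G$ is diagonal with stable entries
\[
g_0=\frac1{s+d},\qquad g_k=\Big(d+\frac{\lambda_k}{g(s/\lambda_k)}\Big)^{-1}\quad(k\ge1).
\]
By \eqref{eq:g}, $\|g_k\|^2\le1/\lambda_k$. Hence $f_i\le\frac1{2nd}+\sum_{k=1}^{n-1}\frac1k\le2+\ln n$.

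\emph{Step 2: the Green's function of a local design.} Let $X$ be local and admissible. We may assume $f_1\le n^2$. We have $G=sT^{-1}$, where
\[
T=L+\diag(\tau_j),\qquad\tau_j=s^2(1+x_j)+ds .
\]
The matrix $T$ is tridiagonal with off-diagonal entries $-1$. Let $\Delta=\det T$. Define $\phi$ by $\phi_1=1$, $\chi_0=0$ and
\begin{equation}\label{eq:rec}
\chi_j=\chi_{j-1}+\tau_j\phi_j,\qquad\phi_{j+1}=\phi_j+\chi_j .
\end{equation}
Then $\phi$ solves the first $n-1$ rows of $T\phi=0$. Likewise let $\psi$, with $\psi_n=1$, solve the last $n-1$ rows. The standard formulas for tridiagonal matrices give
\begin{equation}\label{eq:green}
\Delta=\chi_n=\phi_{j+1}\psi_j-\phi_j\psi_{j+1}\quad(j<n),\qquad G_{ij}=\frac{s\,\phi_i\psi_j}\Delta\quad(i\le j).
\end{equation}
Since $G_{1n}=s/\Delta$ is stable, $\Delta(\jmath\nu)\ne0$ for $\nu>0$. We measure the attenuation along the chain by
\[
\mathcal A(\nu)=\ln\sum_j|\psi_j(\jmath\nu)|^2=\ln\frac{\sum_j|G_{1j}(\jmath\nu)|^2}{|G_{1n}(\jmath\nu)|^2}\ge0 .
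\]

\emph{Step 3: causality limits the attenuation.} At the real point $s=d$, we have $\sum_j|\tau_j|\le d^2\sum_j(2+\mu_j)\le3nd^2$. One step of \eqref{eq:rec} multiplies $|\phi_j|+|\chi_{j-1}|/d$ by at most $(1+|\tau_j|/d)(1+d)$. Therefore
\[
|G_{1n}(d)|=d/|\chi_n|\ge\exp(-4nd).
\]
Let $P(\nu)=\frac2\pi\frac d{d^2+\nu^2}$, a probability density on $(0,\infty)$. The Poisson inequality for the stable real function $G_{1n}$ gives $\int P\ln|G_{1n}(\jmath\nu)|\,d\nu\ge-4nd$. Jensen's inequality gives $\int P\ln\sum_j|G_{1j}|^2d\nu\le\ln(2f_1/d)$. Since $nd=\sqrt n$ and $f_1\le n^2$, we obtain $\int P\mathcal A\,d\nu\le9nd$ for large $n$. As $P(\nu)\ge d/(\pi\nu^2)$ for $\nu\ge d$,
\begin{equation}\label{eq:bode}
\int_d^\infty\frac{\mathcal A(\nu)}{\nu^2}\,d\nu\le9\pi n .
\end{equation}

\emph{Step 4: weak attenuation forces a large response.} Fix $\nu\in[d,\frac1{10}]$, so that $\sum_j|\tau_j(\jmath\nu)|\le3n\nu^2$. Let $h=\lfloor1/(5\nu)\rfloor$. Then $h\ge2$ and $\frac1{10}\le\nu h\le\frac15$. Take $\lfloor(n-1)/h\rfloor$ disjoint windows of $h$ consecutive buses in $\{1,\dots,n-1\}$. Call a window $I$ \emph{light} if $\sum_{j\in I}|\tau_j|\le1/(2h)$. At most $6n\nu^2h\le\frac6{25}n/h$ windows are not light. So for large $n$ the number $K$ of light windows satisfies $n/(2h)\le K\le n/h$.

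Let $I$ be light, let $u$ be $\phi$ or $\psi$, and put $U=\max_{j\in I}|u_j|$ and $|u|_I^2=\sum_{j\in I}|u_j|^2$. In the interior of $I$, the second difference of $u$ is $\tau_ju_j$. Hence the $h-1$ first differences within $I$ differ from each other by at most $U/(2h)$. Their mean has modulus at most $2U/(h-1)\le4U/h$. So each has modulus at most $5U/h$. It follows that $|u_j|\ge U/2$ on at least $h/10$ buses of $I$, and $|u|_I^2\ge hU^2/40$. Writing the expression for $\Delta$ in \eqref{eq:green} as $(\phi_{j+1}-\phi_j)\psi_j-\phi_j(\psi_{j+1}-\psi_j)$ with $j,j+1\in I$, we get
\begin{equation}\label{eq:window}
0<|\Delta|\le400\,h^{-2}\,|\phi|_I\,|\psi|_I .
\end{equation}

Let $\Psi_I=\sum_{j>\max I}|\psi_j|^2\ge1$ and $a_I=\ln(1+|\psi|_I^2/\Psi_I)>0$. The $a_I$ are increments of the logarithm of the tail sums of $|\psi_j|^2$ over disjoint windows. Thus $\sum_Ia_I\le\mathcal A$. In $|G|^2$, keep only the entries with $i$ in a light window $I$ and $j>\max I$. By \eqref{eq:green} and \eqref{eq:window},
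\[
|G(\jmath\nu)|^2\ge\nu^2\sum_{I\text{ light}}\frac{|\phi|_I^2\,\Psi_I}{|\Delta|^2}\ge\frac{\nu^2h^4}{400^2}\sum_{I\text{ light}}\frac1{\exp(a_I)-1}\ge\frac{\nu^2h^4}{400^2}\Big(\frac{K^2}{\mathcal A}-\frac K2\Big).
\]
The last step uses $1/(\exp(a)-1)\ge1/a-\frac12$ and the Cauchy--Schwarz inequality. The bounds on $h$ and $K$ now give
\begin{equation}\label{eq:point}
|G(\jmath\nu)|^2\ge\frac{n^2}{400^3\,\mathcal A(\nu)}-\frac n\nu .
\end{equation}

\emph{Step 5: summing over frequencies.} Let $\Lambda=\int_d^{1/10}d\nu/\nu=\frac12\ln n-\ln10$. By \eqref{eq:bode} and the Cauchy--Schwarz inequality, $\int_d^{1/10}d\nu/\mathcal A\ge\Lambda^2/(9\pi n)$. Integrating \eqref{eq:point} gives
\[
\pi\sum_if_i\ge\frac{n\Lambda^2}{9\pi\cdot400^3}-n\Lambda ,
\]
which proves the bound for large $n$. It holds for every realization of a randomized design, and hence also for $J_{\rm rand}$.
\end{proof}

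The example has the following consequences.
\begin{enumerate}
\item[(a)] By Theorems~\ref{thm:main} and~\ref{thm:chain}, the supremum of $J_{\rm rand}/J_{\rm wa}$ over all instances with quality factor at most $Q$ has exact order $\log Q$ as $Q\to\infty$. So does the supremum of $J_{\rm rand}/J_\star$. In the worst case, the passive unit \eqref{eq:unit} is as good as any local linear time-invariant device, up to a constant.
\item[(b)] The order $\log Q$ in Corollary~\ref{cor:kin} is also tight. Here $B=\sum_im_i$. The wide-area controller has $J_{\rm kin}\le2n(2+\ln n)$, while every local one has $J_{\rm kin}\ge c\,n\ln^2n$.
\item[(c)] The gap persists for the weights $N=L$, $S=I$ used in the case study of \cite{PBD}. The angle term can only increase the local costs. By \eqref{eq:g}, it multiplies the bound in Step 1 by at most $\frac52$.
\end{enumerate}

\section{Conclusions}\label{sec:end}

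For the min-max $\mathscr H_2$ problem on linearized grids with a total storage budget, the control law can matter much more than communication. Emulating pure inertia can cost a factor of order $Q$, even with the best placement. Giving up communication costs a factor of order $\log Q$ in the worst case, provided one gain may be randomized. Once the inertia is filtered, any equalizing placement is within $O(\log^2Q)$ of the optimum, and a design within $O(\log^2n\log^2Q)$ can be computed in polynomial time.

For deterministic local designs and the min-max cost, we have located the worst-case ratio only between $\log Q$ and $\log^2Q$. We do not know whether the factor $\log^2n$ in the algorithm is needed. Our constants are large, so the theorems describe scaling rather than the gain on a particular grid. Capacity limits at individual buses, converter power limits, measurement noise, and the non-robust cost of \cite{PBD} with general weights are not covered.

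\end{document}
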